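# Minimax regret of regularization in robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Twice regularized (R²) Markov decision processes (MDPs) replace the adversary of a robust MDP by a penalty on the policy and the value. The replacement is exact when the uncertainty radius is at most the smallest transition probability. We determine how far it extends. For every absolute norm, we compute up to universal constants the least worst-case robust regret that any regularizer can achieve. It is a Legendre–Fenchel transform of one function attached to the norm, and the mass-preserving R² regularizer attains it. The same function gives the regret of ignoring uncertainty altogether. For $\ell_p$ balls with $1<p<\infty$, regularization turns a regret $\theta$ into $\theta^p$. Once the radius exceeds the exact range by a constant factor, no regularizer does better. Hence, when the number of states is large compared with the horizon, regularization has vanishing worst-case regret only where the non-robust policy has it too. Under the original bounded-radius assumption, the non-robust policy loses at most $\frac32|\mathcal S|^{-1/4}$ of the value range, and this order is attained.

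## 1 Introduction

A robust MDP evaluates each policy under the worst model in an uncertainty set [8, 13, 16]. The set is often a norm ball around a nominal kernel $P_0$, so every Bellman update contains a constrained minimization. A regularized MDP [6] only subtracts a penalty from the nominal update, which makes it easier to solve and to learn.

Derman, Geist and Mannor [3] connected the two settings. They showed that transition uncertainty corresponds to a regularizer that depends on the policy and the value, but not on $P_0$. Their planning guarantees require the radius to be small in two ways: relative to the horizon and the number of states, and relative to the entries of $P_0$. Later work keeps a condition of the second kind [4, 10, 11]. This leaves two questions. Could a better regularizer remove the restriction? How much robustness is at stake when the restriction holds?

We answer both with matching upper and lower bounds. Normalize values to $[0,1]$, and let $H=\gamma/(1-\gamma)$ be the horizon. Let $\alpha$ be the radius and $\beta$ a lower bound on the nominal transition probabilities at states of that radius. Write $\psi(m)$ for the largest mass that a perturbation of norm one can take from $m$ states. We prove that the worst-case robust regret is of order
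$$
\min\Big(1,\ \max_m \frac{H\alpha\psi(m)}{1+H\beta m}\Big)\quad\text{without regularization,}
$$
$$
\min\Big(1,\ H\max_m\{\alpha\psi(m)-\beta m\}\Big)\quad\text{with the best regularizer.}
$$
The lower bound in the second line holds for arbitrary regularizers. They may be nonconvex, discontinuous and tuned to the rewards.

For Euclidean balls on $n$ states, the assumption of [3] reads $\alpha\lesssim\min\big(\beta,\frac1{H\sqrt n}\big)$. Our results show that regularization stays accurate as long as
$$
\alpha\ll\max\Big(\sqrt{\beta/H},\ \frac1{H\sqrt n}\Big),
$$
and that every regularizer fails beyond this scale. The non-robust policy starts to fail at the same scale.

Our contributions are the following. (i) We determine the regret of the non-robust policy for every absolute norm (Sec. 3). (ii) We prove contraction and a regret bound for R² operators that are not monotone (Sec. 4). (iii) As our main result, we prove a matching lower bound for all regularizers, and extend it to penalties that use additional moments of the nominal kernel (Sec. 5). (iv) For $\ell_p$ balls, we derive the $\theta\mapsto\theta^p$ law and find, up to constants, how many moments are needed to beat it (Sec. 6).

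**Notations.** The state space $\mathcal S$ has $n$ elements. For $x\in\mathbb R^{\mathcal S}$ and $C\subseteq\mathcal S$, we write $x(C)=\sum_{s\in C}x(s)$, and we call $x$ *balanced* if $x(\mathcal S)=0$. The indicator of $C$ is $\mathbf 1_C$, and $x^\pm\ge0$ are the positive and negative parts of $x$. A norm is *absolute* if $|x|\le|y|$ entrywise implies $\|x\|\le\|y\|$. All weighted $\ell_p$ norms are absolute. The symbol $\asymp$ hides universal constants, and $\asymp_p$ hides constants that depend only on $p$.

## 2 Preliminaries

This section fixes the robust model, recalls the R² operators, and introduces the class of instances on which we compare them.

**Robust MDPs.** Each state has a finite action set $\mathcal A_s$. Rewards $r(s,a)\in[0,1]$ are certain, since reward uncertainty is captured exactly by regularization [3, Thm. 3.1]. We use the normalized operator $T_P^\pi v=(1-\gamma)r^\pi+\gamma P^\pi v$, whose fixed point $v_P^\pi$ lies in $[0,1]^{\mathcal S}$.

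Fix an absolute norm $\|\cdot\|$ on $\mathbb R^{\mathcal S}$. At each state, extend it to any absolute norm on arrays $x=(x_a)_{a\in\mathcal A_s}$ that agrees with it on arrays with a single nonzero row. The entrywise $\ell_p$ norm gives the usual $s$-rectangular balls, and $\max_a\|x_a\|$ gives $(s,a)$-rectangular ones. For radii $\alpha_s\ge0$, let
$$
\mathcal B_s=\{x:\|x\|\le\alpha_s,\ \text{every row }x_a\text{ is balanced}\}.
$$
The uncertainty set $\mathcal U$ consists of the *stochastic* kernels $P$ such that $P(\cdot|s,\cdot)-P_0(\cdot|s,\cdot)\in\mathcal B_s$ for all $s$.

The operators $T^{\pi,\mathcal U}v=\min_{P\in\mathcal U}T_P^\pi v$ and $T^{*,\mathcal U}v=\max_\pi T^{\pi,\mathcal U}v$ are monotone $\gamma$-contractions. Their fixed points are $v^{\pi,\mathcal U}=\min_{P\in\mathcal U}v_P^\pi$ and $v^{*,\mathcal U}=\max_\pi v^{\pi,\mathcal U}$, and each extremum is attained at all states simultaneously [16]. The *regret* of a policy $\pi$ is $\|v^{*,\mathcal U}-v^{\pi,\mathcal U}\|_\infty$.

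**Twice regularized MDPs.** The support-function regularizer of [3, Thm. 4.1], applied to $\mathcal B_s$, gives
$$
[T^{\pi,\mathrm R^2}v](s)=[T_{P_0}^\pi v](s)-\gamma\max_{x\in\mathcal B_s}\sum_a\pi_s(a)\langle -x_a,v\rangle,\qquad T^{*,\mathrm R^2}v=\max_\pi T^{\pi,\mathrm R^2}v .
$$
For $s$-rectangular $\ell_p$ balls and $1/p+1/q=1$, the penalty is $\gamma\alpha_s\|\pi_s\|_q\min_\omega\|v-\omega\mathbf 1_{\mathcal S}\|_q$ [10, Thm. 2]. This is the mass-preserving form, due to Kumar et al., of the original penalty $\gamma\alpha_s\|\pi_s\|_2\|v\|_2$. Rmk. 3.1 explains why we need it.

**Bounded radius.** Let $\underline P_s=\min_{a,s'}P_0(s'|s,a)$. Assumption 5.1 of [3] requires $\alpha_s<1/(H\sqrt n)$. It also bounds $\alpha_s$ by the minimum of $y^\top P_0(\cdot|s,\cdot)y'$ over nonnegative Euclidean unit vectors $y,y'$. That minimum equals $\underline P_s$: the form is at least $\underline P_s\|y\|_1\|y'\|_1\ge\underline P_s$, with equality at a pair of coordinate vectors. We make both bounds adjustable.

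**Definition 2.1.** For $\alpha>0$ and $c\in(0,\infty]$, the class $\mathcal M(\alpha,c)$ contains all instances, with the given $\mathcal S$, $\gamma$ and norm, such that $\alpha_s\le\alpha$ and $\underline P_s\ge\alpha_s/c$ for all $s$. We set $\beta=\alpha/c$.

The assumption of [3] has $c=1$, while $c=\infty$ allows any nominal kernel. Throughout, we assume
$$
n\ge8,\qquad\gamma\ge\tfrac12,\qquad n\beta\le1,\qquad H\beta\le1. \tag{1}
$$
The third condition loses no generality, because $\underline P_s\le1/n$. The fourth follows from it when $n\ge H$, and it also holds under the assumption of [3].

**Mass profile.** Let $\kappa(v)=\max\{\langle x,v\rangle:\|x\|\le1,\ x\text{ balanced}\}$. This seminorm vanishes on constants, so $\kappa(\mathbf 1_C)=\kappa(\mathbf 1_{\mathcal S\setminus C})$. Define
$$
\psi(m)=\max_{|C|\le m}\kappa(\mathbf 1_C),\qquad
\Theta=\max_{0\le m\le n}\frac{H\alpha\psi(m)}{1+H\beta m},\qquad
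\Lambda=H\max_{0\le m\le n}\{\alpha\psi(m)-\beta m\}.
$$

## 3 Nominal policies

To judge a regularizer, we first need to know what happens without one. Let $L_{\rm nom}$ be the supremum of the regret over instances of $\mathcal M(\alpha,c)$ and policies that are optimal for $P_0$. The following result is proved in Appx. A.1.

**Theorem 3.1 (No regularization).** In every instance of $\mathcal M(\alpha,c)$, we have $\|v_P^\pi-v_{P_0}^\pi\|_\infty\le3\Theta$ for all policies $\pi$ and all $P\in\mathcal U$. Moreover,
$$
\tfrac1{55}\min(1,\Theta)\le L_{\rm nom}\le\min(1,3\Theta).
$$

The simulation lemma [9] gives only the numerator of $\Theta$. The denominator appears because a lower bound on the transition probabilities makes the chain restart. A chain that restarts often cannot have many states whose values are far from the average. This has a strong consequence in the setting of [3] (see Appx. D.2).

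**Corollary 3.1.** For Euclidean balls satisfying Assumption 5.1 of [3], every nominally optimal policy has regret at most
$$
\tfrac32\min\big(n^{-1/4},\ \sqrt{H/n}\big).
$$
For all $n\ge8$ and $\gamma\ge\frac12$, this bound is attained up to a universal constant.

**Remark 3.1.** The original penalty $\gamma\alpha_s\|\pi_s\|_2\|v\|_2$ also guards against perturbations that destroy probability mass. Under the same assumption, its greedy policy can have regret tending to $1/4$ as $n\to\infty$ (see Appx. A.2). Against stochastic kernels, it can thus be much worse than no penalty.

## 4 R² MDPs beyond the bounded radius

When the ball leaves the simplex, the R² operators differ from the robust ones and need not be monotone. Both effects are controlled by the negative mass of a perturbed row, which is at most $\Lambda/H$. The proof is in Appx. B.

**Theorem 4.1 (R² regret).** Suppose that $\Lambda<1/2$. In every instance of $\mathcal M(\alpha,c)$:

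(i) The operators $T^{\pi,\mathrm R^2}$ and $T^{*,\mathrm R^2}$ are sup-norm contractions with modulus $\gamma+2(1-\gamma)\Lambda$.

(ii) Their fixed points satisfy $v^{\pi,\mathrm R^2}\le v^{\pi,\mathcal U}$ and $\|v^{*,\mathrm R^2}-v^{*,\mathcal U}\|_\infty\le\Lambda/(1-2\Lambda)$.

(iii) Every policy that is R²-greedy for $v^{*,\mathrm R^2}$ has regret at most $\Lambda/(1-2\Lambda)$.

For Euclidean balls, $\psi(m)\le\min(\sqrt m,\sqrt n/2)$. Hence $\Lambda\le H\alpha\min(c/4,\sqrt n/2)$, and $\Lambda=0$ when $c\le1$. Either of the two bounds in the assumption of [3] therefore suffices for Thm. 4.1. The theorem also applies when both fail, provided that $H\alpha^2<2\beta$.

## 5 General regularizers

We now show that Thm. 4.1 cannot be improved by choosing another regularizer. The only property of regularization that we use is that its fixed-point equation involves few expectations under $P_0$.

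**Definition 5.1 (Order of a planner).** A *planner* assigns a nonempty set of output policies to each instance of $\mathcal M(\alpha,c)$. It has *order $k$* if, for every instance and every output $\pi$, there are test functions $f_{s,a,1},\dots,f_{s,a,k}\in\mathbb R^{\mathcal S}$ with the following property. The policy $\pi$ remains an output whenever $P_0$ is replaced, within the class, by a kernel $P_0'$ satisfying
$$
\langle P_0'(\cdot|s,a),f_{s,a,j}\rangle=\langle P_0(\cdot|s,a),f_{s,a,j}\rangle\qquad\text{for all }s,a,j.
$$
The regret of a planner is the supremum of the regret over instances and outputs. We write $L_k$ for its infimum over planners of order $k$.

Consider any regularizer $\Omega_s(\pi_s,v)$, which may depend on all the data of the instance except $P_0$. Suppose that the equation
$$
v(s)=\max_{\pi_s}\big\{[T_{P_0}^\pi v](s)-\Omega_s(\pi_s,v)\big\},\qquad s\in\mathcal S,
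$$
has a solution in every instance. The greedy policies of its solutions form a planner of order one, with test function $v$. It does not matter how much computation is spent finding $v$.

Higher orders cover penalties that do depend on $P_0$. A penalty on the variance of the next value has order two. Its conditional value-at-risk has order three, with tests $(t-v)^+$, $\mathbf 1_{\{v<t\}}$ and $\mathbf 1_{\{v\le t\}}$ at the relevant quantile $t$.

**Theorem 5.1 (Minimax regret of regularization).** For every absolute norm,
$$
2^{-14}\min(1,\Lambda)\le L_1\le\min(1,4\Lambda).
$$
The same bounds hold for $L_k$ whenever $k\ge1$ and $\Lambda\ge2H\alpha\psi(k+1)$.

The proof is in Appx. C.1. The same $\Lambda$ appears on both sides, with no rescaling of the radius. In particular, an exact regularizer exists for the class if and only if $\Lambda=0$, and then R² is already exact. The hard instances have one action at each uncertain state, so the lower bound holds for both types of rectangularity.

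The construction starts from a nominal row in which the adversary has just enough budget to erase every transition to a set of rewarding states. Given the test functions, we rearrange this row without changing the tests, so that the adversary can no longer remove as much reward. The two instances share an output but call for opposite decisions.

Some restriction on $k$ is necessary, as the next result shows (see Appx. C.2).

**Proposition 5.1.** If $k\ge1+\max\{|C|:\|\mathbf 1_C\|\le c\}$, then $L_k=0$.

## 6 The case of $\ell_p$ balls

Let $1<p<\infty$ and $1/p+1/q=1$. Set
$$
\theta=(H\alpha)^{1/p}c^{1/q},\qquad\theta_0=H\alpha n^{1/q},\qquad K=\min(n,c^p),\qquad\varepsilon_p=4^{-p-1}8^{-q}.
$$
Here $\theta_0$ is the simulation-lemma bound, and $\theta\le\theta_0$ exactly when $H\beta n\ge1$. Both corollaries below are proved in Appx. D.1.

**Corollary 6.1 (Power law).** For $\ell_p$ balls:

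(i) $L_{\rm nom}\asymp\min(1,\theta_0,\theta)$.

(ii) If $c\ge4$, then $L_1\asymp_p\min(1,\theta_0,\theta^p)$.

(iii) If $1\le k\le\varepsilon_pK$, then $L_k\asymp L_1$. If $k\ge K+1$, then $L_k=0$.

Thus one expectation per row raises $\theta$ to the power $p$. Further expectations gain only a constant factor until their number is of order $K$. For unrestricted nominal kernels $K=n$, which is as many numbers as the row itself contains.

**Corollary 6.2.** There is a constant $C_p$ such that, for all $\alpha$ and $c$ satisfying (1) and all $k\ge1$,
$$
L_{\rm nom}^{\,p}\le C_p\Big(L_k+\frac{kH}{n}\Big).
$$

Consequently, along any sequence of classes with $kH/n\to0$, a planner of order $k$ has vanishing regret only if the nominal policy does. Both terms are needed. The first is tight by Cor. 6.1. For the second, take $H\le n$, $\beta=1/n$ and $c^p=k-1\ge1$. Then $L_k=0$ and $L_{\rm nom}^p\asymp_p\min(1,kH/n)$.

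**Remark 6.1 (Endpoints).** For $p=1$, we have $\psi(m)=1/2$ for $m\ge1$. So $L_1\asymp L_{\rm nom}$ when $c\ge4$, and a regularizer gains at most a constant factor. For $p=\infty$, we have $\psi(m)=\min(m,\lfloor n/2\rfloor)$. Taking $c=1$ and $\alpha=1/(Hn)$ gives $\Lambda=0$ and $\Theta\ge1/4$. Among $\ell_p$ norms, $\ell_\infty$ is therefore the only one for which a regularizer can eliminate a constant worst-case regret when $n\gg H$.

**Remark 6.2 (Forbidden transitions).** Kumar et al. [10] also restrict each row and its perturbations to a known support. If $\underline P_s$ is taken over the allowed entries, the proof of Thm. 4.1 is unchanged. Our lower bounds still apply, since full support is a special case.

For $p=2$, the bound $L_{\rm nom}\le\theta$ survives as well. Each perturbed row has $\chi^2$ divergence, hence KL divergence, at most $\alpha c$ from its nominal row. A value is the expected reward after a geometric number of transitions with mean $H$. The chain rule and Pinsker's inequality then bound its change by $\sqrt{H\alpha c/2}$. However, small supports also allow $\beta\gg1/n$, and Cor. 6.2 says nothing about that range.

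## 7 Related work

The closest works are [3], its extended version [4], and the mass-preserving formulation of Kumar et al. [10], on which the policy-gradient method of [11] builds. They establish exact equivalence for small radii. Clavier et al. [2] point out that these regularized operators relax the robust problem by dropping nonnegativity, and that they may fail to contract. Thms. 4.1 and 5.1 determine the cost of that relaxation and show that no other regularizer avoids it.

Husain et al. [7] interpret regularization as reward robustness, and Eysenbach and Levine [5] relate entropy regularization to particular robust problems. The closest impossibility result we know is due to Ashlag et al. [1, Sec. 4.1]. They show that a regularizer depending only on the nominal kernel and the policy cannot in general reproduce the robust return. Their obstruction is independence from the reward, which a value regularizer does not have. Our bound allows any dependence on rewards and values, concerns the regret of the resulting policy, and is tight. It applies to norm balls only. Contamination sets, for example, admit an exact update of order one [15].

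Several ingredients of our proofs are classical. Thm. 3.1 combines the simulation lemma [9] with a Doeblin-type minorization. The resulting inequality (2) plays the role that the total-variance bound plays in Azar et al. [12]. Thm. 5.1 follows the method of indistinguishable inputs from information-based complexity [14], and its extension to order $k$ uses Carathéodory's sparsification argument.

## 8 Conclusion and future work

We determined the minimax regret of regularization for robust MDPs with absolute-norm balls. The mass-preserving R² regularizer is optimal up to a universal constant, and it remains accurate well outside its original assumption. For $\ell_p$ balls with $1<p<\infty$ and many states, it improves the rate at which regret vanishes but does not enlarge the range of radii where it vanishes.

These are worst-case statements, and we have not optimized their constants. Def. 5.1 does not cover planners that draw their tests at random and may fail with small probability. It would be useful to settle that case, and to treat norms that are not absolute, where the repair step in Appx. B is unavailable.

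# Appendix

We repeatedly use $1/\gamma=1+1/H$ and $H\ge1$. We also use comparison: if $T$ is a monotone contraction, then $v\le Tv$ implies that $v$ lies below its fixed point, and $v\ge Tv$ implies that $v$ lies above it.

**Common skeleton.** All our examples contain two states $d,o$ and a set $Z\subseteq\mathcal S\setminus\{d,o\}$ with a distinguished element $z$.

- State $d$ has two deterministic actions: *enter* leads to $z$, and *exit* leads to $o$.
- Each state of $Z$ has one action and radius $\alpha'$. All other radii are zero.
- Each state outside $Z\cup\{d\}$ is absorbing, so its value equals its reward.

Rewards depend only on the state. If $\alpha'=\lambda\alpha$ with $\lambda\le1$, and the nominal rows of $Z$ have all entries at least $b=\lambda\beta$, then the instance belongs to $\mathcal M(\alpha,c)$.

## A Nominal policies

### A.1 Proof of Theorem 3.1

*Upper bound.* Fix $\pi$, $P\in\mathcal U$ and a state $s_0$. Let $v=v_P^\pi$, let $\bar v$ be the average of its entries, and put $f=v-\bar v\mathbf 1_{\mathcal S}$. The vector $\epsilon=(P^\pi-P_0^\pi)v$ satisfies $|\epsilon(s)|\le\alpha_s\kappa(v)$. Define
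$$
D=\gamma\sum_s(I-\gamma P_0^\pi)^{-1}(s_0,s)\,\alpha_s\le H\alpha,\qquad E=D\kappa(v).
$$
Since $v-v_{P_0}^\pi=\gamma(I-\gamma P_0^\pi)^{-1}\epsilon$, we have $|v(s_0)-v_{P_0}^\pi(s_0)|\le E$.

The vector $f$ is balanced, and $P_0^\pi(\cdot|s)-(\alpha_s/c)\mathbf 1_{\mathcal S}$ is nonnegative. Therefore
$$
|[P_0^\pi f](s)|\le[P_0^\pi|f|](s)-(\alpha_s/c)\|f\|_1 .
$$
Inserting this into $f=(1-\gamma)(r^\pi-\bar v\mathbf 1_{\mathcal S})+\gamma P_0^\pi f+\gamma\epsilon$ gives
$$
[(I-\gamma P_0^\pi)|f|](s)\le1-\gamma+\gamma\alpha_s\big(\kappa(v)-\|f\|_1/c\big).
$$
Apply the nonnegative matrix $(I-\gamma P_0^\pi)^{-1}$ and use $|f(s_0)|\ge0$. We obtain
$$
D\|f\|_1/c\le1+E. \tag{2}
$$

Next, the definition of $\Theta$ gives $\kappa(\mathbf 1_C)\le\Theta\big(\frac1{H\alpha}+\frac{|C|}c\big)$ for every set $C$. Write
$$
f=\int_{\bar v}^1\mathbf 1_{\{v>t\}}\,dt-\int_0^{\bar v}\mathbf 1_{\{v<t\}}\,dt .
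$$
The two intervals have total length one, and the sizes of the level sets integrate to $\|f\|_1$. Hence $\kappa(v)=\kappa(f)\le\Theta\big(\frac1{H\alpha}+\frac{\|f\|_1}c\big)$. Multiplying by $D$ and using (2) yields $E\le\Theta(2+E)$.

If $\Theta\le1/3$, this gives $E\le3\Theta$. Otherwise the first claim is trivial, since values lie in $[0,1]$. Finally, a nominally optimal $\pi$ satisfies $v^{*,\mathcal U}\le v_{P_0}^\pi\le v^{\pi,\mathcal U}+3\Theta$.

*Lower bound.* Set $\lambda=\frac14\min(1,1/\Theta)$, $\alpha'=\lambda\alpha$ and $b=\lambda\beta$. Let $C$ be a smallest set with $H\alpha\kappa(\mathbf 1_C)=\Theta(1+H\beta|C|)$. Comparing with its complement shows that $1\le|C|\le n/2$. Choose a balanced $x$ with $\|x\|\le\alpha'$ and $x(C)=\alpha'\kappa(\mathbf 1_C)$. For every set $C'$,
$$
H|x(C')|\le\lambda\Theta(1+H\beta|C'|), \tag{3}
$$
with equality at $C$. Removing one element from $C$ shows that $x\ge0$ on $C$.

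Let $G$ consist of the $\min(|C|,\lfloor1/(H\beta)\rfloor)$ elements of $C$ where $x$ is largest, with $G=C$ if $\beta=0$. Then
$$
H\beta|G|\le1,\qquad Hx(G)\ge\lambda\Theta/2.
$$
The second inequality is clear if $G=C$. Otherwise it follows from $|G|\ge1/(2H\beta)$ and $x(G)\ge x(C)|G|/|C|$.

Use the skeleton with $d,o\notin G$ and $Z=\mathcal S\setminus(G\cup\{d,o\})$. Give every state of $Z$ the nominal row
$$
Q=b\mathbf 1_{\mathcal S}+x^-+\big(1-nb-x^-(\mathcal S)\big)\mathbf 1_{\{z\}} .
$$
By (1) and (3), $nb\le1/4$ and $x^-(\mathcal S)\le2\lambda\Theta\le1/2$. So $Q$ and $R=Q+x$ are distributions with entries at least $b$, and $Q(G)=b|G|$.

Put $w=1/(1+Hb|G|)\ge4/5$. The reward is $1$ on $Z$, $0$ on $G$, and $w$ at $d$ and $o$. Every policy has nominal value $w\mathbf 1_{\mathcal S\setminus G}$, so entering is nominally optimal. Exiting has robust value $w$ at $d$.

Now replace $Q$ by $R$ at all states of $Z$. The value of the entering policy drops by some $\Delta$ on $Z$, by $\gamma\Delta$ at $d$, and nowhere else. Subtracting the two Bellman equations gives
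$$
\Delta=\gamma\big(w\,x(G)+R(Z)\Delta+\gamma R(d)\Delta\big),\qquad\text{so}\qquad\Delta\ge\frac{Hw\,x(G)}{1+HR(\mathcal S\setminus Z)} .
$$
Outside $Z$ we have $R=b+x^+$. Since $H\beta(|G|+2)\le3$, inequality (3) gives $HR(\mathcal S\setminus Z)\le3\lambda+4\lambda\Theta\le7/4$. Hence $\Delta\ge8\lambda\Theta/55$, and the regret of entering is at least $\gamma\Delta\ge\min(1,\Theta)/55$. ∎

The nominal tie is inessential. Lowering the reward at $o$ by an arbitrarily small amount makes entering the unique nominal optimum.

### A.2 Proof of Remark 3.1

Take $H=\sqrt n$ and the skeleton with $Z=\mathcal S\setminus\{d,o\}$, uniform nominal rows on $Z$, and $\alpha'=1/(2n)$. Assumption 5.1 of [3] holds. The reward is $3/4$ at $o$ and $1$ elsewhere.

With the original penalty, the optimality operator preserves $[0,1]^{\mathcal S}$. Its fixed point $v$ has a common value $w$ on $Z$, with $w=1-\gamma+\gamma(\bar v-\|v\|_2/(2n))$. Using $\bar v\le w+2/n$ and $\|v\|_2\ge w\sqrt{n-2}$, we get
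$$
w\Big(1+\tfrac12\sqrt{1-2/n}\Big)\le1+2/\sqrt n .
$$
Thus $w<3/4$ for large $n$. The greedy policy exits, and its robust value at $d$ tends to $3/4$.

Under any kernel in $\mathcal U$, the entering policy moves into $o$ with probability at most $3/(2n)$ per step. Its robust value outside $o$ is therefore at least $1-3H/(2n)$, which tends to $1$. The same bound holds on $Z$ for the exiting policy, with $3/n$ in place of $3/(2n)$. So the regret tends to $1/4$. ∎

## B R² MDPs: proof of Theorem 4.1

Let $\delta=\Lambda/H$, and fix $s$ and $x\in\mathcal B_s$. For each action $a$, let $C_a$ be the set where $P_0(\cdot|s,a)+x_a$ is negative. Its negative mass is
$$
\nu_a=-x_a(C_a)-P_0(C_a|s,a)\le\alpha_s\big(\psi(|C_a|)-|C_a|/c\big)\le\delta .
$$

*Proof of (i).* Each perturbed row sums to one, so its $\ell_1$ norm is $1+2\nu_a\le1+2\delta$. Both R² operators are built by taking minima and maxima of affine maps whose Lipschitz constant is at most $\gamma(1+2\delta)=\gamma+2(1-\gamma)\Lambda<1$.

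*Proof of (ii).* The R² operator minimizes over a larger set than the robust one, so $T^{\pi,\mathrm R^2}\le T^{\pi,\mathcal U}$. Thus $v^{\pi,\mathrm R^2}\le T^{\pi,\mathcal U}v^{\pi,\mathrm R^2}$, and comparison gives $v^{\pi,\mathrm R^2}\le v^{\pi,\mathcal U}$.

For the other direction, we repair $x$ row by row. Raise $x_a$ to $-P_0(\cdot|s,a)$ on $C_a$, which adds mass $\nu_a$. Then shrink the positive entries of $x_a$ proportionally, by a total of $\nu_a$. This is possible because $x_a^+(\mathcal S)=x_a^-(\mathcal S)\ge\nu_a$.

The resulting array $x'$ has balanced rows and satisfies $|x'|\le|x|$. Since the norm is absolute, $x'\in\mathcal B_s$. The rows $P_0(\cdot|s,a)+x'_a$ are distributions, and $\langle x'_a-x_a,v\rangle\le\delta$ for $v\in[0,1]^{\mathcal S}$. Hence
$$
0\le T^{\pi,\mathcal U}v-T^{\pi,\mathrm R^2}v\le\gamma\delta\qquad\text{for all }\pi\text{ and all }v\in[0,1]^{\mathcal S}.
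$$
In particular, $\|T^{*,\mathrm R^2}v^{*,\mathcal U}-v^{*,\mathcal U}\|_\infty\le\gamma\delta$. By (i),
$$
\|v^{*,\mathrm R^2}-v^{*,\mathcal U}\|_\infty\le\frac{\gamma\delta}{(1-\gamma)(1-2\Lambda)}=\frac\Lambda{1-2\Lambda}.
$$

*Proof of (iii).* A greedy policy $\pi$ has $v^{\pi,\mathrm R^2}=v^{*,\mathrm R^2}$. By (ii), $v^{\pi,\mathcal U}\ge v^{*,\mathrm R^2}\ge v^{*,\mathcal U}-\Lambda/(1-2\Lambda)$. ∎

## C General regularizers

### C.1 Proof of Theorem 5.1

If $\Lambda\le1/4$, the R² planner has order one and regret at most $2\Lambda$. Otherwise $L_1\le1\le4\Lambda$. Since $L_k\le L_1$, the upper bounds follow. For the lower bounds, assume $\Lambda>0$.

*Step 1: an extremal perturbation.* Set
$$
\lambda=\tfrac1{24}\min(1,1/\Lambda),\qquad\alpha'=\lambda\alpha,\qquad b=\lambda\beta,\qquad e=\lambda\Lambda/H,\qquad u=e+b .
$$
Each of $nb$, $Hb$ and $He$ is at most $1/24$. By the definition of $\Lambda$, every balanced $y$ with $\|y\|\le\alpha'$ satisfies
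$$
|y(C)|\le e+b|C|\qquad\text{for all }C\subseteq\mathcal S. \tag{4}
$$
In particular, $|y(s)|\le u$ for every $s$.

Let $G$ be a smallest set with $\alpha'\kappa(\mathbf 1_G)=e+b|G|$. Comparing with its complement gives $1\le|G|\le n/2$. Choose a balanced $x$ with $\|x\|\le\alpha'$ and $x(G)=e+b|G|$. Applying (4) to $G$ with one element removed or added shows that
$$
x\ge b\ \text{ on }G,\qquad x\le b\ \text{ outside }G. \tag{5}
$$
Thus $\xi^0=(x-b)\mathbf 1_G$ is nonnegative and has total mass $e$.

*Step 2: the instances.* Pick distinct states $d,o,h\notin G$. Use the skeleton with $Z=\mathcal S\setminus(G\cup\{d,o,h\})$, which is nonempty because $n\ge8$. For $\xi\ge0$ supported on $G$ with $\xi(G)\le2e$, and for $0\le t\le6u$, define
$$
Q_{\xi,t}=b\mathbf 1_{\mathcal S}+\xi+t\mathbf 1_{\{h\}}+\big(1-nb-\xi(G)-t\big)\mathbf 1_{\{z\}} .
$$
Since $nb+2e+6u\le15/24$, this is a distribution with entries at least $b$. Call a distribution $R$ *admissible* for $Q_{\xi,t}$ if $\|R-Q_{\xi,t}\|\le\alpha'$. By (4), every such $R$ satisfies
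$$
R(\{d,o,h\})\le3b+6u+3u\le12u\le1/H. \tag{6}
$$

Put
$$
\eta=\frac e{24u},\qquad w=H\eta(b+4u),\qquad\Delta=\frac{H\eta u}2=\frac{He}{48}.
$$
Each of these three numbers is at most $1/24$. The rewards, which lie in $[0,1]$, are:

| State | $Z$ | $d$ | $o$ | $h$ | $G$ |
|---|---|---|---|---|---|
| Reward | $0$ | $w$ | $w+\Delta/2$ | $w+\eta$ | $w+1/2$ |

In the first instance, every state of $Z$ has nominal row $Q^0=Q_{\xi^0,3u}$. Let $\pi$ be an output of the planner on this instance, and fix its test functions.

*Step 3: rearranging a row.* We claim that, for each $s\in Z$, there is a row $Q_{\xi,t}$ that agrees with $Q^0$ on the tests of $s$ and such that every admissible $R$ satisfies
$$
\eta R(h)+\tfrac14R(G)\ge\eta(b+5u). \tag{7}
$$

Suppose first that $k=1$. Consider $\xi=(1+\sigma_1)\xi^0$ and $t=3u(1+\sigma_2)$, for $\sigma\in[-1,1]^2$. Preserving the test is one homogeneous linear equation in $\sigma$. After scaling and possibly changing sign, it has a solution in $[-1,1]^2$ with $\sigma_1=1$ or $\sigma_2=1$.

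- If $\sigma_1=1$, then (4) gives $R(G)\ge(b|G|+2e)-(e+b|G|)=e$. So $\frac14R(G)\ge6\eta u\ge\eta(b+5u)$.
- If $\sigma_2=1$, then $R(h)\ge b+6u-u=b+5u$.

Suppose now that $\Lambda\ge2H\alpha\psi(k+1)$, that is, $\alpha'\psi(k+1)\le e/2$. Keep $t=3u$. The vectors $\xi\ge0$ on $G$ that have mass $e$ and agree with $\xi^0$ on the $k$ tests form a nonempty polytope defined by $k+1$ equations. Let $\xi$ be one of its vertices. Its support $C$ has at most $k+1$ elements, so
$$
R(G)\ge R(C)\ge e-\alpha'\psi(k+1)\ge e/2 .
$$
Hence $\frac14R(G)\ge3\eta u$. Together with $R(h)\ge b+2u$, this proves (7).

The second instance uses these rearranged rows on $Z$ and is otherwise identical to the first. It belongs to $\mathcal M(\alpha,c)$, so $\pi$ is an output on it too.

*Step 4: exiting is better in the first instance.* By (5), $R=Q^0-x$ is a distribution that vanishes on $G$. It is admissible for $Q^0$, and $R(h)\le b+4u$. Let
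$$
v_1=w\mathbf 1_{\mathcal S}+\tfrac\Delta4\mathbf 1_Z+\tfrac\Delta2\mathbf 1_{\{d,o\}}+\eta\mathbf 1_{\{h\}}+\tfrac12\mathbf 1_G .
$$
Using (6) and $\eta(b+4u)=w/H$, we get
$$
\langle R,v_1\rangle\le w+\frac\Delta4+\frac\Delta{4H}+\frac wH=\frac{w+\Delta/4}\gamma .
$$
So $T^{*,\mathcal U}v_1\le v_1$ on $Z$. The inequality also holds at $d$, and it is an equality at the absorbing states. By comparison, $v^{*,\mathcal U}(z)\le w+\Delta/4$.

*Step 5: entering is better in the second instance.* Let
$$
v_2=w\mathbf 1_{\mathcal S}+\Delta\mathbf 1_Z+\eta\mathbf 1_{\{h\}}+\tfrac12\mathbf 1_G .
$$
Let $R$ be admissible for one of the rearranged rows. By (6), (7) and $\eta u=2\Delta/H$,
$$
\begin{aligned}
\langle R,v_2\rangle&=w+\Delta R(Z\cup G)+\eta R(h)+(\tfrac12-\Delta)R(G)\\
&\ge w+\Delta\Big(1-\frac1H\Big)+\frac wH+\frac{2\Delta}H=\frac{w+\Delta}\gamma .
\end{aligned}
$$
So $T^{*,\mathcal U}v_2\ge v_2$ on $Z$. The inequality also holds at $d$ and $o$, and it is an equality on $G\cup\{h\}$. By comparison, $v^{*,\mathcal U}(z)\ge w+\Delta$.

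*Step 6: regret.* Let $\zeta$ be the probability that $\pi$ enters at $d$. In either instance, $v^{\pi,\mathcal U}\le v^{*,\mathcal U}$ implies
$$
v^{*,\mathcal U}(d)-v^{\pi,\mathcal U}(d)\ge\gamma\Big(\max\{v^{*,\mathcal U}(z),v^{*,\mathcal U}(o)\}-\zeta v^{*,\mathcal U}(z)-(1-\zeta)v^{*,\mathcal U}(o)\Big).
$$
Since $v^{*,\mathcal U}(o)=w+\Delta/2$, the regret is at least $\gamma\zeta\Delta/4$ in the first instance and at least $\gamma(1-\zeta)\Delta/2$ in the second. The larger of the two is at least
$$
\frac{\gamma\Delta}6\ge\frac{He}{576}=\frac{\min(1,\Lambda)}{13824}\ge2^{-14}\min(1,\Lambda).\qquad∎
$$

### C.2 Proof of Proposition 5.1

We show that the planner that outputs all policies of zero regret has order $k$. Let $\pi$ be such a policy and $v=v^{*,\mathcal U}$, so that $T^{\pi,\mathcal U}v=T^{*,\mathcal U}v=v$. At each state $s$, the minimax theorem provides a feasible perturbation $x$ such that $(\pi_s,x)$ is a saddle point of the robust update of $v$.

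If $\alpha_s>0$, let $C_a=\{s':x_a(s')\le-\alpha_s/c\}$. Otherwise let $C_a=\emptyset$. Since the norm is absolute, $\|\mathbf 1_{C_a}\|\le c$. As tests at $(s,a)$, take $v$ and the indicators of the elements of $C_a$. There are at most $k$ of them.

Let $P_0'$ be a kernel in the class with the same test values. The payoff of the update at $s$, as a function of the action distribution and the perturbation, is unchanged. So $\pi_s$ is still a best response to $x$.

If $\alpha_s=0$, the feasible set is unchanged too. Otherwise, the nonnegativity constraints indexed by the sets $C_a$ are unchanged, and all others are slack at $x$ for both kernels. The two feasible sets therefore coincide near $x$. A local minimizer of a linear function on a convex set is global, so $x$ is still a best response to $\pi_s$.

Hence $T^{\pi,\mathcal U}v=T^{*,\mathcal U}v=v$ also holds for $P_0'$, and $\pi$ has zero regret there. ∎

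## D The case of $\ell_p$ balls

### D.1 Proofs of Corollaries 6.1 and 6.2

Hölder's inequality gives $\psi(m)\le m^{1/q}$. For $1\le m\le n/2$, take disjoint sets $C,C'$ of size $m$. The vector $(\mathbf 1_C-\mathbf 1_{C'})/(2m)^{1/p}$ shows that $\psi(m)\ge m^{1/q}/2$.

*Cor. 6.1(i).* Let $M=\min(n,1/(H\beta))\ge1$, so that $H\alpha M^{1/q}=\min(\theta_0,\theta)$. For all $m\le n$, we have $m^{1/q}/(1+H\beta m)\le M^{1/q}$. This is clear if $m\le M$, and otherwise the left side is at most $Mm^{-1/p}$. The choice $m=\lceil M/4\rceil\le\min(M,n/2)$ gives the reverse bound up to a constant:
$$
\tfrac1{16}\min(\theta_0,\theta)\le\Theta\le\min(\theta_0,\theta). \tag{8}
$$
Now apply Thm. 3.1.

*Cor. 6.1(ii).* The quantity $\psi(m)-m/c$ can be positive only when $m<c^p$. Hence
$$
\Lambda\le H\alpha K^{1/q}=\min(\theta_0,\theta^p).
$$
For $c\ge4$, take $m=\lfloor\min((c/4)^p,n/2)\rfloor\ge4^{-p}K/2$. Then $m/c\le m^{1/q}/4$, so $\Lambda\ge H\alpha m^{1/q}/4$. Now apply Thm. 5.1.

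*Cor. 6.1(iii).* If $1\le k\le\varepsilon_pK$, then $c\ge4$, and the same $m$ satisfies $k+1\le2k\le8^{-q}m$. Thus $2H\alpha\psi(k+1)\le H\alpha m^{1/q}/4\le\Lambda$, and Thm. 5.1 applies to $L_k$. The last claim is Prop. 5.1, since $\|\mathbf 1_C\|_p=|C|^{1/p}$.

*Cor. 6.2.* If $k\le\varepsilon_pK$, use Cor. 6.1 and $\min(1,\theta_0,\theta)^p\le\min(1,\theta_0,\theta^p)$.

Suppose that $k>\varepsilon_pK$. If $K=n$, then $kH/n>\varepsilon_p$, and the claim follows from $L_{\rm nom}\le1$. If $K=c^p$, then Thm. 3.1 and (8) give
$$
L_{\rm nom}^p\le3^p\theta^p=3^pH\beta c^p\le\frac{3^p}{\varepsilon_p}\cdot\frac{kH}n.\qquad∎
$$

### D.2 Proof of Corollary 3.1

Let $\alpha=\min\big(1/n,\,1/(H\sqrt n)\big)$ and $c=1$, so that (1) holds. Every instance satisfying Assumption 5.1 of [3] belongs to $\mathcal M(\alpha,1)$. Here
$$
\theta=\sqrt{H\alpha}=\min\big(\sqrt{H/n},\ n^{-1/4}\big),\qquad\Theta\le\max_m\frac{H\alpha\sqrt m}{1+H\alpha m}\le\frac\theta2 .
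$$
Thm. 3.1 gives the upper bound.

Since $H\alpha n=\min(H,\sqrt n)\ge1$, we have $\theta\le\theta_0$, and (8) gives $\Theta\ge\theta/16$. The hard instance of Appx. A.1 has radii at most $\alpha/4$, so it also satisfies the strict inequality in the assumption. This proves the lower bound. ∎
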